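# Exact Learning Rates with Prior Studies: The Frontier between Oracle Gains and Robustness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finan and Pouzo (2026) estimate treatment effects in a possibly adaptive experiment by Bayesian model averaging (BMA) over prior sources. They bound the error after $N$ observations by $o(\ell(N)/\sqrt N)$ almost surely, where $\ell$ grows faster than $\sqrt{\log N}$. We find the exact rate of their estimator, and then characterize all almost sure guarantees that any estimator can give in terms of bounds on the biases. Sources may carry sampling error, and their biases may vary with the sample size. A guarantee is attainable if and only if it satisfies one explicit midpoint inequality, in which case a clipped BMA estimator attains it. One such estimator matches the oracle that pools all unbiased sources at every fixed bias vector. Under arbitrary biases its error constant is at most twice that of the sample mean, whereas the original estimator loses an unbounded factor. We obtain in closed form the least possible worst-case constant and the exact price of not knowing the biases, for any number of sources of any relative sizes.

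## 1 Introduction

An experimenter who evaluates a policy usually has earlier evidence at hand: a pilot, a trial from another region, an expert's forecast. Some of it may describe her population well, some may be far off, and some may be off by an amount too small to detect. How much faster can she learn by using this evidence, and how much must she risk in exchange?

Finan and Pouzo (2026), henceforth FP, treat each source as a Gaussian prior whose precision grows with the experiment, and combine the sources by BMA. Their Theorem 1 states that, if some source is unbiased, the error after $N_t$ observations is almost surely
$$o\big(\mathcal A_t\,\ell(N_t)/\sqrt{N_t}\big)+O(1/N_t).$$
Here $\ell$ is increasing with $\int_1^\infty dx/(x\ell(x)^2)<\infty$. The factor $\mathcal A_t$ averages $1/(1+c^s)$ over the unbiased sources, where $c^s$ is the size of source $s$ relative to the experiment. If all sources are biased and one is diffuse, the bound holds with $\mathcal A_t=1$.

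The theorem leaves three matters open. The factor $\mathcal A_t$ is bounded away from zero, so the little-$o$ absorbs it and the sample mean obeys the same bound. An unbiased source must equal the truth exactly, which excludes a past study with sampling error. Finally, there is no lower bound against which to judge the procedure.

This paper settles all three. We measure errors on the iterated-logarithm scale, on which the sample mean has constant one. For this summary, suppose the sources are studies with the same outcome variance as the experiment, and let $c(U)$ be the total relative size of a set $U$ of sources.

Theorem 1 gives the exact rate of FP's estimator and implies their theorem. Under fixed biases the constant is $(1+\underline c)^{-1/2}$, where $\underline c$ is the size of the *smallest* unbiased source. When biases shrink with the sample, the error can be of the larger order $\sqrt{\log N_t/N_t}$.

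Theorem 2, the main result, describes what is possible for any estimator. Let $B$ be a vector of bounds on the biases, and let $\rho(B)$ be the best constant when $B$ is known. A single estimator can guarantee the constant $r(B)$ for every $B$ if and only if
$$r(B)+r(B')\ \ge\ 2\rho\Big(\frac{B+B'}2\Big)\qquad\text{for all }B,B'.$$

Theorem 3 uses this to obtain optimal oracle and robustness properties. One estimator has constant $(1+c(\mathcal U))^{-1/2}$ at every fixed bias vector, where $\mathcal U$ is the unbiased set. Under arbitrary biases its constant is at most $2-(1+c(\mathcal I))^{-1/2}$, where $\mathcal I$ is the set of all the studies. Neither number can be lowered while the other is kept. The smallest factor by which an estimator can be guaranteed to track $\rho(B)$ is exactly
$$\max_{U\subseteq\mathcal I}\ \frac{2}{(1+c(U))^{-1/2}+(1+c(\mathcal I\setminus U))^{-1/2}}.$$

As in FP, the upper bounds need only finite variances and infinite exploration.

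**Related literature.** Mixing an informative prior with a diffuse one is the robust mixture prior of Schmidli et al. (2014), and Kaizer et al. (2018) average over subsets of sources. That consistent model selection has poor worst-case behavior is well known (Yang, 2005; Leeb and Pötscher, 2008). Theorem 1(3) is an almost sure instance with its constant. Limiting how far a Bayes estimator may move from the sample mean is due to Efron and Morris (1971).

For one possibly biased estimator, the trade-off between efficiency and robustness is studied by Bickel (1984), by Chen et al. (2021), who obtain rates, and by Armstrong et al. (2024), who compute the optimal ratio to oracle risk numerically. The closest work on several sources is Chakraborty and Maity (2026). For a fixed number of equally sized sources, they determine the cost of adaptation in mean squared error up to constants that depend on that number. We obtain the exact cost for arbitrary sizes. Our parameter is scalar and our criterion is almost sure error, so neither result implies the other. The preprint *Honest Confidence Balls with Auxiliary Data* (2026) treats confidence sets at high confidence. It shows that, in low dimension, reliable sources give no first-order worst-case gain unless they form a majority. An almost sure counterpart is a special case of Theorem 2.

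Our tools come from the estimation of linear functionals. The function $\rho$ is a modulus of continuity as in Donoho (1994), and its midpoint value is a between-class modulus as in Cai and Low (2005). The max–min combination of linear estimators follows Juditsky and Nemirovski (2018), who use it to obtain near-minimax risk over unions of convex sets. Kirichenko and Grünwald (2020) prove iterated-logarithm lower bounds up to constants, without prior sources. What we add is the exact almost sure characterization, including its lower bound, and the closed-form constants that follow from it.

**Roadmap.** Section 2 gives the model and Section 3 the three theorems. Section 4 evaluates the constants in an example. Section 5 shows that BMA itself can reach the frontier, and gives a finite-sample version. Section 6 concludes. The proofs are in the Supplemental Material.

## 2 Setup

**The experiment.** There are finitely many treatments $d$ and covariate values $x$. At instance $t$, the unit with covariate $x$ receives treatment $d$ with probability $\delta_t(d\mid x)$, a function of past outcomes and assignments. Only the potential outcome $Y_t(d,x)$ of the assigned treatment is observed.

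We fix one pair $(d,x)$ and drop it from the notation. The target is $\theta=\mathbb E[Y_t(d,x)]$. Let $N_t$ be the number of outcomes observed for this pair up to $t$, and let $m_t$ and $\hat\sigma_t^2$ be their sample mean and variance.

**Prior sources.** Each of finitely many sources reports a mean $X^s_t$ and a precision $\nu^s_t$. Sources are of two kinds.

The *informative* sources $s\in\mathcal I=\{1,\dots,L\}$ report
$$X^s_t=\theta+b^s_t+\bar\xi^s_t .$$
Here $b^s_t$ is the bias, and $\bar\xi^s_t$ is the average of the first $\lceil\nu^s_t\rceil$ terms of a sequence of sampling errors.

The *weak* sources report a nonrandom constant, and are unbiased if it equals $\theta$. A weak source is *diffuse* if $\sup_t\nu^s_t<\infty$.

We write $X_t=(m_t,X^1_t,\dots,X^L_t)$, with coordinates indexed by $0,\dots,L$.

**The BMA estimator.** Put $\lambda^s_t=\nu^s_t/(N_t+\nu^s_t)$ and $p^s_t=N_t\lambda^s_t$. FP use the priors $\mathcal N(X^s_t,1/\nu^s_t)$, equal prior weights, and a Gaussian working likelihood with unit variance. Under source $s$ the marginal law of $m_t$ is $\mathcal N(X^s_t,1/p^s_t)$. Their estimator is therefore
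$$\hat\theta_t=m_t+\sum_s\alpha^s_t\lambda^s_t(X^s_t-m_t),\qquad \alpha^s_t=\frac{e^{l^s_t}}{\sum_{s'}e^{l^{s'}_t}},\qquad l^s_t=\tfrac12\log p^s_t-\tfrac12p^s_t(X^s_t-m_t)^2, \tag{2.1}$$
with sums over all sources.

## 3 Theoretical Results

The first two assumptions follow FP.

**Assumption 3.1.** The vectors $(Y_t(d,x))_d$ are independent across $t$ and $x$, and identically distributed across $t$. The outcome of the fixed pair has variance $\sigma^2\in(0,\infty)$.

**Assumption 3.2.** $\sum_t\delta_t(d\mid x)=\infty$ almost surely.

**Assumption 3.3.** The precisions are functions of the history of the experiment. Almost surely, $\nu^s_t/N_t\to c^s\in(0,\infty)$ for informative sources, while $\nu^s_t/N_t\to0$ and $\inf_t\nu^s_t>0$ for weak sources. Each error sequence is IID with mean zero and variance $\kappa\sigma^2$, where $\kappa\in[0,1]$. The error sequences are independent of one another and of the experiment.

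FP's model is the case $\kappa=0$ with *fixed* biases, meaning that $b^s_t$ equals a constant $b^s$. The case $\kappa=1$ describes past studies with $\nu^s_t$ observations each. The constants $c^s$ and $\kappa$ are known, and $\sigma$ is not.

### 3.1 Asymptotic Framework

An *estimator* is a sequence $T=(T_t)$, where $T_t$ is a measurable function of the history of the experiment and of the current reports. Each source reports once, and its dependence on $t$ is only an asymptotic device. Reports indexed by earlier instances are therefore not data. Our lower bounds use this restriction.

Define the *error constant*
$$\mathcal R(T)=\limsup_{t\to\infty}\frac{|T_t-\theta|}{\epsilon_t},\qquad \epsilon_t=\sigma\sqrt{\frac{2\log\log N_t}{N_t}} .$$
All statements about $\mathcal R$ hold almost surely. Lemma A.1 shows that the normalized noise
$$e_t=(m_t-\theta,\bar\xi^1_t,\dots,\bar\xi^L_t)/\epsilon_t$$
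is bounded, and that its set of limit points is the ellipsoid
$$\mathcal E=\big\{(z_0,\sqrt{v_1}z_1,\dots,\sqrt{v_L}z_L):\ \textstyle\sum_{s=0}^L z_s^2\le1\big\},\qquad v_s=\kappa/c^s .$$
In particular, the sample mean has $\mathcal R=1$.

Unless they are called fixed, the biases are arbitrary random sequences and may depend on the data. They *obey* $B\in[0,\infty]^L$ if $\limsup_t|b^s_t|/\epsilon_t\le B_s$ almost surely for every $s$. The value $B_s=\infty$ imposes no restriction.

### 3.2 The Exact Rate of Model Averaging

Under fixed biases, let $\mathcal U=\{s\in\mathcal I:b^s=0\}$ and $\underline c=\min_{s\in\mathcal U}c^s$. Let $\bar c=\max_{s\in\mathcal I}c^s$.

**Theorem 1.**

1. *Suppose the biases are fixed and $\mathcal U\neq\emptyset$. Then $\mathcal R(\hat\theta)\le1$. If every unbiased weak source satisfies $\log(N_t/\nu^s_t)/\log\log N_t\to\infty$, as a diffuse source does, then*
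$$\mathcal R(\hat\theta)=\frac{\sqrt{1+\kappa\underline c}}{1+\underline c}.$$
2. *Suppose the biases are fixed, $\mathcal U=\emptyset$, and some weak source is diffuse or unbiased. Then $\mathcal R(\hat\theta)=1$.*
3. *Suppose $L\ge1$, there is a weak source, and all weak sources are diffuse. Then, for all bias sequences,*
$$\limsup_t\sqrt{\frac{N_t}{\log N_t}}\,|\hat\theta_t-\theta|\le\sqrt{\frac{\bar c}{1+\bar c}}\qquad\text{a.s.}$$
*Equality holds for biases that depend only on the sample sizes. For those biases, $\mathcal R(\hat\theta)=\infty$.*

*Proof.* See Appendix B.1.

**Remarks.** FP's integral condition forces $\ell(x)^2/\log x\to\infty$, because the integral over $[\sqrt x,x]$ is at least $\log x/(2\ell(x)^2)$. Parts 1 and 2 therefore imply their theorem.

In their model the constant in part 1 is $1/(1+\underline c)$, the largest of the terms $1/(1+c^s)$ with $s\in\mathcal U$. The reason is that, when $m_t$ strays furthest from $\theta$, the least precise unbiased source fits it best. Thus adding a second unbiased source never lowers the constant. Part 3 shows that the protection given by a diffuse source is not uniform in the biases.

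### 3.3 Attainable Learning Rates

For a probability vector $w=(w_0,\dots,w_L)$, put $\|w\|=(w_0^2+\sum_{s\ge1}v_sw_s^2)^{1/2}$. This equals $\max_{e\in\mathcal E}|w\cdot e|$. With the convention $0\cdot\infty=0$, define
$$G(w,B)=\|w\|+\sum_{s\ge1}w_sB_s,\qquad \rho(B)=\min_wG(w,B).$$
The number $G(w,B)$ bounds the error constant of the weighted average $w\cdot X_t$ when the biases obey $B$. The function $\rho$ is nondecreasing, concave and at most one.

**Proposition 3.1.** *If $\kappa>0$, then $\rho(B)$ is the unique $h\in(0,1]$ with*
$$h^2+\sum_{s\ge1}(h-B_s)_+^2/v_s=1. \tag{3.1}$$
*If $\kappa=0$, then $\rho(B)=\min\{1,B_1,\dots,B_L\}$. In both cases $\mathcal E$ contains the vector $a(B)$ with $a_0=\rho(B)$ and $a_s=(\rho(B)-B_s)_+$.*

*Proof.* See Appendix B.2.

For $U\subseteq\mathcal I$, let $B^U$ equal $0$ on $U$ and $\infty$ elsewhere. Put $c(U)=\sum_{s\in U}c^s$ and $\rho_U=\rho(B^U)$. Then $\rho_\emptyset=1$, and for $U\ne\emptyset$,
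$$\rho_U=\sqrt{\kappa/(\kappa+c(U))}.$$

A *profile* is any function $r:[0,\infty]^L\to[0,\infty)$. An estimator *attains* $r$ if, for every $B$, it has $\mathcal R\le r(B)$ whenever Assumptions 3.1–3.3 hold and the biases obey $B$. The estimator is not told $B$.

Given a profile, define for $y\in\mathbb R^{L+1}$
$$\underline f(y)=\sup_B\inf_w\{w\cdot y+G(w,B)-r(B)\},\qquad \overline f(y)=\inf_B\sup_w\{w\cdot y-G(w,B)+r(B)\}.$$
Let $\hat\epsilon_t$ be $\epsilon_t$ with $\hat\sigma_t$ in place of $\sigma$. The *clipped BMA estimator* is the point nearest to $\hat\theta_t$ in the interval
$$\big[\hat\epsilon_t\,\underline f(X_t/\hat\epsilon_t),\ \ \hat\epsilon_t\,\overline f(X_t/\hat\epsilon_t)\big]. \tag{3.2}$$
It is set to zero at the finitely many instances with $N_t<3$ or $\hat\sigma_t=0$.

**Theorem 2.** *A profile $r$ is attained by some estimator if and only if*
$$r(B)+r(B')\ \ge\ 2\rho\Big(\frac{B+B'}2\Big)\qquad\text{for all }B,B'\in[0,\infty]^L. \tag{3.3}$$
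*More precisely:*

1. *If (3.3) holds, the interval (3.2) is nonempty, and every estimator with values in it attains $r$. In particular, the clipped BMA estimator does.*
2. *Condition (3.3) is necessary even if the guarantee is required only for Gaussian data with known variance, one given policy, biases that are multiples of $\epsilon_t$, and $\theta$ in a given set of positive Lebesgue measure.*

*Proof.* See Appendix B.3.

**Remarks.** Taking $B'=B$ shows that $\rho(B)$ is the best constant when $B$ is known. Taking $B'=B^\emptyset$ gives $r(B)+r(B^\emptyset)\ge2$. Any guaranteed gain over the sample mean is thus paid for, one for one, in the worst case.

Suppose next that the sources in some member of a family $\mathcal G$ of subsets of $\mathcal I$ are unbiased, and the others are arbitrary. The best constant is then $\max_{U,V\in\mathcal G}\rho_{U\cap V}$. Indeed, the midpoint of $B^U$ and $B^V$ is $B^{U\cap V}$, and one may set $r=2$ at all other $B$. A gain can be guaranteed exactly when every two members of $\mathcal G$ intersect. With $L\ge2$, knowing only that some source is unbiased guarantees no gain.

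### 3.4 Optimal Oracle and Robustness Properties

An estimator has the *oracle property* if $\mathcal R\le\rho_{\mathcal U}$ for every fixed bias vector. For $\kappa>0$, define
$$\Lambda=\max_{U\subseteq\mathcal I}\frac2{\rho_U+\rho_{\mathcal I\setminus U}},\qquad \Lambda^*=\max\{\Lambda,\ 2-\rho_{\mathcal I}\}.$$
Consider the profile
$$r^*(0)=\rho_{\mathcal I},\qquad r^*(B)=\min\{2-\rho_{\mathcal I},\ \Lambda^*\rho(B)\}\quad(B\ne0),$$
where the second term of the minimum is omitted if $\kappa=0$.

Let $F_t=\{s\in\mathcal I:|X^s_t-m_t|\le N_t^{-1/4}\}$. Define $\theta^*_t$ by clipping $\hat\theta_t$ to the interval (3.2) for $r^*$, with both the interval and the profile computed as if $F_t$ were the set of informative sources. If $F_t$ is empty, set $\theta^*_t=m_t$.

**Theorem 3.**

1. *The estimator $\theta^*$ has the oracle property. For no set $\mathcal U$ can an estimator guarantee a constant below $\rho_{\mathcal U}$ at all fixed bias vectors with that unbiased set.*
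2. *For all bias sequences, $\mathcal R(\theta^*)\le2-\rho_{\mathcal I}$. No estimator with the oracle property has a smaller bound.*
3. *Let $\kappa>0$. The profile $M\rho$ is attainable if and only if $M\ge\Lambda$. It is attainable by an estimator with the oracle property if and only if $M\ge\Lambda^*$, and $\theta^*$ attains $\Lambda^*\rho$.*

*Proof.* See Appendix B.4.

**Remarks.** For $\mathcal U\ne\emptyset$,
$$\rho_{\mathcal U}^2\le\frac{\kappa}{\kappa+\underline c}\le\frac{1+\kappa\underline c}{(1+\underline c)^2},$$
where the second inequality reduces to $(1-\kappa)^2\ge0$. So $\theta^*$ strictly improves the constant of Theorem 1(1), unless $\kappa=1$ and only one source is unbiased, in which case it matches it. At the same time it lowers the worst-case constant from infinity to at most two.

Since $\rho_U$ is a convex function of $c(U)$, the maximum defining $\Lambda$ occurs at the most even split of the total source size. With one source, $\Lambda<2$ however large the source is. With an even number $L$ of studies of size $c$ and $\kappa=1$, it equals $\sqrt{1+Lc/2}$.

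If part 3 is not needed, a closed form suffices. Take the minimum-variance average of $m_t$ and the reports in $F_t$, and clip it to $m_t\pm(1-\rho_{F_t})\hat\epsilon_t$. The bound in part 2 is then immediate. For the oracle property, $F_t=\mathcal U$ eventually. Up to $o(\epsilon_t)$, the interval $\theta\pm\rho_{\mathcal U}\epsilon_t$ contains the average and meets the clipping interval, so it contains the clipped value. This is the anchored thresholding of Chen et al. (2021), with screening and a sharp threshold.

## 4 An Example: Learning with Two Sources

Take one diffuse source and two informative sources, each as large as the experiment. The table gives the error constants from Theorems 1 and 3. The entries are computed from the formulas and are not simulated.

| Biases | $\hat\theta$, $\kappa=0$ | $\theta^*$, $\kappa=0$ | $\hat\theta$, $\kappa=1$ | $\theta^*$, $\kappa=1$ |
|---|---|---|---|---|
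| Both zero | 0.5 | 0 | 0.707 | 0.577 |
| One zero, one fixed and nonzero | 0.5 | 0 | 0.707 | 0.707 |
| Both fixed and nonzero | 1 | 1 | 1 | 1 |
| Worst sequence | $\infty$ | 2 | $\infty$ | 1.423 |

For $\kappa=1$ we have $\Lambda=\sqrt2\approx1.414$ and $\Lambda^*=2-1/\sqrt3\approx1.423$. Here the oracle property adds less than one percent to the price of not knowing the biases.

## 5 Extensions

### 5.1 Reaching the frontier by model averaging

Clipping can be replaced by a different choice of priors.

**Proposition 5.1.** *Let $r$ satisfy (3.3). From $(X^1_t,\dots,X^L_t,N_t,\hat\sigma_t)$ one can construct a log-concave prior for $\theta$ whose posterior mean, under the working likelihood, attains $r$. One can also construct a finite list of Gaussian sources for which formula (2.1) attains $r$.*

*Proof.* See Appendix B.5.

The length of the list may grow with $t$, and we make no claim about computational cost.

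### 5.2 PAC interpretation

The iterated logarithm grows slowly, but condition (3.3) also governs finite samples at high confidence. Suppose the data are Gaussian, $N_t=n$ is fixed by design, and the $\nu^s=c^sn$ are integers. Let $\varepsilon>0$ and $\eta\in(0,1/2)$. Call $T$ *accurate* for $r$ if
$$\mathbb P\big(|T-\theta|\le\varepsilon r(B)\big)\ge1-\eta$$
for all $\theta$, all $B$, and all biases with $|b^s|\le\varepsilon B_s$.

**Proposition 5.2.**

1. *If (3.3) holds and $n\varepsilon^2/\sigma^2$ is at least the $(1-\eta)$-quantile of $\chi^2_{L+1}$, then $\varepsilon\underline f(X/\varepsilon)$ is accurate.*
2. *If (3.3) fails and $\varepsilon\sqrt n/\sigma$ is at most the $(1-\eta)$-quantile of $\mathcal N(0,1)$, then no estimator is accurate.*

*Proof.* See Appendix B.6.

As $\eta\to0$, both thresholds correspond to $n\sim2\sigma^2\varepsilon^{-2}\log(1/\eta)$.

## 6 Concluding Remarks

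The almost sure guarantees available to an experimenter with prior sources are exactly the solutions of (3.3). Averaging over one Gaussian prior per source falls short of them in two ways: it does not pool unbiased sources, and it loses an unbounded factor when a source is slightly biased. Screening and clipping remove both losses, with constants that cannot be improved. We have kept the number of sources fixed and treated one treatment–covariate pair at a time. Exact constants for a growing number of sources, or for regression with source-specific controls, are not addressed here.

# Supplemental Material

## A Almost Sure Upper and Lower Bounds

We use the following form of Strassen's (1964) theorem. Let the coordinates of $S$ be linearly interpolated partial sums of finitely many independent IID sequences with mean zero and variance one. Fix an integer $M\ge1$. Almost surely, the functions $g_n(u)=S(nu)/\sqrt{2n\log\log n}$ are relatively compact in the uniform norm on $[0,M]$. Their limit points are exactly the absolutely continuous $g$ with $g(0)=0$ and $\int_0^M|g'|^2\le1$. This is his theorem for multidimensional Brownian motion, combined with his strong approximation in each coordinate.

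**Lemma A.1.** *Almost surely, $N_t\to\infty$, $\hat\sigma_t\to\sigma$, and $(e_t)$ is bounded with set of limit points $\mathcal E$.*

*Proof.* Assumption 3.2 and the conditional Borel–Cantelli lemma give $N_t\to\infty$. Each assignment is made independently of current and future outcomes. By optional skipping (Doob, 1936), the successive observed outcomes of the pair are therefore IID with the original law. They are independent of the source errors. The strong law gives $\hat\sigma_t\to\sigma$.

Apply Strassen's theorem to the standardized outcomes and errors, with $M>\max\{1,c^1,\dots,c^L\}$, omitting the errors if $\kappa=0$. Since $\lceil\nu^s_t\rceil/N_t\to c^s$, equicontinuity gives
$$e^0_t=g^0_{N_t}(1),\qquad e^s_t=\sqrt{v_s}\;g^s_{N_t}(c^s)/\sqrt{c^s}+o(1).$$
The map $g\mapsto\big(g^0(1),(g^s(c^s)/\sqrt{c^s})_s\big)$ sends Strassen's limit set into the unit ball, by Cauchy–Schwarz. It is onto, as one sees from functions whose coordinates are linear and then constant. Finally, $N_t$ takes every large integer value. ∎

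For the lower bound, the *Gaussian model* has Gaussian outcomes for the fixed pair, Gaussian source errors, and $\nu^s_t=\lceil c^sN_t\rceil$. The variance, the policy, the weak sources and the outcome laws of the other pairs are held fixed as $\theta$ varies. Assumption 3.2 is maintained.

**Lemma A.2.** *Let $\bar B=(B+B')/2$, and let $R,R'\ge0$ satisfy $R+R'<2\rho(\bar B)$. There are finite vectors $0\le\beta\le B$ and $0\le\beta'\le B'$ with the following property. In the Gaussian model, no estimator satisfies both*
$$\mathcal R(T)\le R\ \text{ under }b_t=\epsilon_t\beta\qquad\text{and}\qquad\mathcal R(T)\le R'\ \text{ under }b_t=-\epsilon_t\beta'$$
*for all $\theta$ in a set $\Theta$ of positive Lebesgue measure.*

*Proof.* **Step 1: Two nearby parameter points.** Write $\rho=\rho(\bar B)>0$ and $a=a(\bar B)$. Choose $\gamma\in(0,1)$ and $\Delta>0$ with $2\gamma\rho=R+R'+2\Delta$. Since $2\gamma\min\{\rho,\bar B_s\}\le B_s+B'_s$, we can choose $\beta,\beta'$ in the stated ranges with
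$$\beta_s+\beta'_s=2\gamma\min\{\rho,\bar B_s\}.$$
For any $\epsilon>0$, moving the parameter and biases from $(\theta,\epsilon\beta)$ to $(\theta+2\gamma\rho\epsilon,-\epsilon\beta')$ shifts the mean of $X$ by exactly $2\gamma\epsilon a$. If $\kappa=0$, then $a_s=0$ for $s\ge1$. The reports are then the same constants at both points, and we omit those coordinates from the Gaussian calculations.

Suppose $T$ satisfies both bounds on $\Theta$. We may assume that $\Theta$ has finite measure $|\Theta|$.

Draw the outcomes of each pair in advance and reveal them in order as the pair is assigned. This leaves the law of the history unchanged, and realizes all parameter values on one space of noise variables.

Let stage $k\ge3$ be the first instance at which $N_t=k!$. Write $T_{(k)}$, $X_{(k)}$ and $\epsilon_{(k)}$ for values at that instance, and put $h_k=2\gamma\rho\epsilon_{(k)}$. The history at stage $k$ is determined by the mean of the first $k!$ outcomes, their residuals, the outcomes of other pairs, and the randomization. Hence $T_{(k)}$ is a function of the Gaussian vector $X_{(k)}$ and of nuisance variables that are independent of it and whose law involves neither $\theta$ nor the biases.

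Let $\Sigma_k$ be the diagonal covariance matrix of $X_{(k)}$, and define
$$q_k=\gamma\epsilon_{(k)}(a^\top\Sigma_k^{-1}a)^{1/2},\qquad Z_k=\frac{a^\top\Sigma_k^{-1}(X_{(k)}-\mathbb EX_{(k)})}{(a^\top\Sigma_k^{-1}a)^{1/2}}.$$
The variable $Z_k$ is standard normal and depends only on the noise. Since $a\in\mathcal E$, $a_0>0$ and $\log\log k!\sim\log k$, we have $q_k^2\sim2\chi\log k$ for some $\chi\in(0,\gamma^2]$. Define
$$A_k=\{|Z_k-q_k|\le1/q_k\},\qquad A'_k=\{|Z_k+q_k|\le1/q_k\}.$$
Both events have probability $\pi_k=k^{-\chi+o(1)}$. Thus $\pi_k\to0$ and $\sum_k\pi_k=\infty$.

**Step 2: One stage.** Let $E_k(\theta)$ be the event that $A_k$ occurs and that, with parameter $\theta$ and biases $\epsilon_t\beta$, the absolute error at stage $k$ is at least $(R+\Delta)\epsilon_{(k)}$. Define $E'_k(\theta)$ in the same way from $A'_k$, $-\epsilon_t\beta'$ and $R'$.

Let $\theta$ and $\theta+h_k$ lie in $\Theta$. Let $Q$ and $Q'$ be the laws of $X_{(k)}$ and the nuisance variables at the two points of Step 1. Let $Z$ be the statistic given by the formula for $Z_k$, centered at the mean under $Q$. It equals $Z_k$ under $Q$ and $Z_k+2q_k$ under $Q'$.

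The event $D=\{|Z-q_k|\le1/q_k\}$ is therefore $A_k$ under $Q$ and $A'_k$ under $Q'$. On $D$,
$$dQ'/dQ=\exp(2q_kZ-2q_k^2)\ge e^{-2}.$$
Let $H=\{T_{(k)}-\theta\ge(R+\Delta)\epsilon_{(k)}\}$. Outside $H$ we have $T_{(k)}-(\theta+h_k)<-(R'+\Delta)\epsilon_{(k)}$. Consequently
$$\mathbb P(E_k(\theta))+\mathbb P(E'_k(\theta+h_k))\ge Q(D\cap H)+Q'(D\setminus H)\ge e^{-2}\pi_k .$$
Translation is continuous in $L^1$ and $h_k\to0$, so $|\Theta\cap(\Theta-h_k)|\ge|\Theta|/2$ for large $k$. Integrating over this intersection gives
$$\int_\Theta\big[\mathbb P(E_k(\theta))+\mathbb P(E'_k(\theta))\big]d\theta\ \ge\ \frac{|\Theta|\,\pi_k}{2e^2}. \tag{A.1}$$

**Step 3: Near independence of the stages.** For $j<k$, each sample size at stage $j$ is at most $O(1/k)$ times its value at stage $k$. The correlation $\psi$ of $Z_j$ and $Z_k$ is therefore $O(k^{-1/2})$, uniformly in $j<k$. The ratio of their joint density to the product of the marginals is
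$$(1-\psi^2)^{-1/2}\exp\Big\{\frac{2\psi zz'-\psi^2(z^2+z'^2)}{2(1-\psi^2)}\Big\}.$$
This tends to one uniformly over $|z|,|z'|=O(\sqrt{\log k})$. For all sufficiently large $j<k$, both $\mathbb P(A_j\cap A_k)$ and $\mathbb P(A'_j\cap A'_k)$ are thus at most $2\pi_j\pi_k$.

**Step 4: Many stages.** For every large $K$ there is a finite set $J$ of indices $k\ge K$ with $\Pi:=\sum_{k\in J}\pi_k\in[0.01,0.02]$. Since $E_k(\theta)\subseteq A_k$, Bonferroni's inequality and Step 3 give
$$\mathbb P\Big(\bigcup_{k\in J}E_k(\theta)\Big)\ge\sum_{k\in J}\mathbb P(E_k(\theta))-\Pi^2 .$$
The same holds for $E'_k$. By (A.1),
$$\int_\Theta\Big[\mathbb P\Big(\bigcup_{k\ge K}E_k(\theta)\Big)+\mathbb P\Big(\bigcup_{k\ge K}E'_k(\theta)\Big)\Big]d\theta\ \ge\ |\Theta|\,\Pi\Big(\frac1{2e^2}-2\Pi\Big)\ \ge\ \frac{|\Theta|}{5000}.$$
The assumed bounds on $\mathcal R(T)$ imply that, for each $\theta\in\Theta$, almost surely only finitely many of these events occur. By dominated convergence the left side tends to zero as $K\to\infty$. This is a contradiction. ∎

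## B Proofs

### B.1 Proof of Theorem 1

Fix a path on which Lemma A.1 and the limits in Assumption 3.3 hold, and drop the index $t$. Constants may depend on the path, and inequalities are for large $t$.

**Step 1: In all three parts, $\max_sl^s$ is bounded below.** A diffuse source has bounded $l^s$. A source $u\in\mathcal U$ has
$$l^u=\tfrac12\log N+O(\log\log N). \tag{B.1}$$
An unbiased weak source has $p^s\in[p_0,N]$ for some $p_0>0$, and
$$l^s\ge\tfrac12\log p^s-Cp^s(\log\log N)/N .$$
The right side is concave in $p^s$ and is bounded below at both endpoints. In each part, a source of one of these three kinds exists.

**Step 2: Negligible terms.** A source of either kind with a fixed nonzero bias has $l^s\le\frac12\log p^s-C'p^s$ for some $C'>0$. So $l^s$ is bounded above. By Step 1, its term in (2.1) is at most
$$C(p^s)^{3/2}e^{-C'p^s}/N=O(1/N)$$
in absolute value. The term of an unbiased weak source is $o(\epsilon)$, because $\lambda^s\to0$. Under fixed biases we therefore have
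$$\frac{\hat\theta-\theta}\epsilon=\Big(1-\sum_{u\in\mathcal U}\alpha^u\Big)e^0+\sum_{u\in\mathcal U}\alpha^ug_u(e)+o(1),\qquad g_u(e)=\frac{e^0+c^ue^u}{1+c^u}. \tag{B.2}$$
This proves part 2.

**Step 3: Part 1.** The maximum of $|g_u|$ on $\mathcal E$ is $\sqrt{1+\kappa c^u}/(1+c^u)$. This is at most one and decreases in $c^u$. Hence $\mathcal R(\hat\theta)\le1$.

Under the additional condition, $l^u-l^s\to\infty$ for $u\in\mathcal U$ and every source $s\notin\mathcal U$. For biased $s$ this follows from (B.1) and Step 2. For unbiased weak $s$ it follows from (B.1) and $l^s\le\frac12\log\nu^s$. So $\sum_{u\in\mathcal U}\alpha^u\to1$, and (B.2) gives the upper bound.

For the lower bound, take $u\in\mathcal U$ with $c^u=\underline c$, and put $z=(1+\kappa\underline c)^{-1/2}$. The point with $e^0=z$, $e^u=\kappa z$ and all other coordinates zero lies in $\mathcal E$. At this point $g_u=\sqrt{1+\kappa\underline c}/(1+\underline c)$. Along a subsequence on which $e_t$ converges to it, for $s\in\mathcal U\setminus\{u\}$,
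$$\frac{l^u-l^s}{\sigma^2\log\log N}\to z^2\Big[\frac{c^s}{1+c^s}-(1-\kappa)^2\frac{\underline c}{1+\underline c}\Big].$$
The limit is positive, so that $\alpha^s\to0$, unless $\kappa=0$ and $c^s=\underline c$. In that case $g_s=g_u$ at the limit point. In either case (B.2) converges to the claimed constant along the subsequence.

**Step 4: Part 3.** Diffuse sources contribute $O(1/N)$ to (2.1). For $s\in\mathcal I$, put $y_s=\sqrt{p^s}\,|X^s-m|$. Its term in (2.1) has absolute value $\alpha^sy_s\sqrt{\lambda^s/N}$, and Step 1 gives $\alpha^s\le C\sqrt Ne^{-y_s^2/2}$.

Fix $\gamma>1$. The product $\alpha^sy_s$ tends to zero uniformly over $y_s\ge\gamma\sqrt{\log N}$. The remaining informative sources together contribute at most $\gamma\sqrt{\max_{s}\lambda^s\,\log N/N}$. Since $m-\theta=o(\sqrt{\log N/N})$, letting $\gamma\downarrow1$ proves the bound.

For equality, take $s$ with $c^s=\bar c$ and set
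$$b^s=\big[(\log N-(\log N)^{3/4})/p^s\big]^{1/2}.$$
Give every other informative source the bias $1$. Then
$$y_s^2=\log N-(\log N)^{3/4}+O\big(\sqrt{\log N\log\log N}\big),$$
so $l^s\to\infty$. All other $l^{s'}$ are bounded above, and their terms are $O(1/N)$. Hence $\alpha^s\to1$ and $|\hat\theta-\theta|\sim\sqrt{\lambda^s\log N/N}$. ∎

### B.2 Proof of Proposition 3.1

For $\kappa>0$, the left side of (3.1) is continuous and strictly increasing in $h\ge0$. It vanishes at $0$ and is at least one at $1$, so the root exists and is unique.

In either case let $h$ be the claimed value of $\rho(B)$, and put $a_0=h$ and $a_s=(h-B_s)_+$. Then $a\in\mathcal E$. Set $B_0=0$ and $v_0=1$. Since $a_s+B_s\ge h$ for all $s$, every $w$ satisfies
$$h\le w\cdot a+\sum_sw_sB_s\le G(w,B).$$
If $\kappa>0$, take $w_s$ proportional to $a_s/v_s$. Then $a_s+B_s=h$ wherever $w_s>0$, and $w\cdot a=\|w\|$ by (3.1). Both inequalities are thus equalities. If $\kappa=0$, equality holds at a vertex of the simplex. ∎

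### B.3 Proof of Theorem 2

Part 2 is Lemma A.2 with $R=r(B)$ and $R'=r(B')$. Part 1 rests on a deterministic lemma.

**Lemma B.1.** *Suppose (3.3) holds. Then $\underline f\le\overline f$. Both functions are finite, nondecreasing in each coordinate, and 1-Lipschitz in the maximum norm. If $y=\vartheta\mathbf 1+e+\beta$ with $e\in\mathcal E$, $\beta_0=0$ and $|\beta_s|\le B_s$, then*
$$\vartheta-r(B)\le\underline f(y)\le\overline f(y)\le\vartheta+r(B).$$

*Proof.* Given $B$ and $B'$, let $w$ minimize $G(\cdot,\bar B)$, where $\bar B=(B+B')/2$. Then
$$G(w,B)+G(w,B')=2\rho(\bar B)\le r(B)+r(B').$$
It follows that
$$w\cdot y+G(w,B)-r(B)\le w\cdot y-G(w,B')+r(B').$$
Replace the left side by its infimum over $w$ and the right side by its supremum. Then take the supremum over $B$ and the infimum over $B'$. This gives $\underline f\le\overline f$.

Both functions are finite, because $\underline f(y)\ge\min_sy_s-r(0)$ and $\overline f(y)\le\max_sy_s+r(0)$. Monotonicity and the Lipschitz property hold for each map $y\mapsto w\cdot y$, and are preserved by suprema and infima.

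For $y$ as in the statement, $|w\cdot y-\vartheta|\le G(w,B)$ for every $w$. Using this $B$ in the two definitions gives $\underline f(y)\ge\vartheta-r(B)$ and $\overline f(y)\le\vartheta+r(B)$. ∎

Now let the biases obey $B$. By Lemma A.1, $\hat\epsilon_t/\epsilon_t\to1$ and the distance from $e_t$ to $\mathcal E$ tends to zero. So $X_t/\hat\epsilon_t$ is within $o(1)$ of a vector of the form in Lemma B.1, with $\vartheta=\theta/\hat\epsilon_t$. By the Lipschitz property, both endpoints of (3.2) lie within $\hat\epsilon_t(r(B)+o(1))$ of $\theta$. ∎

### B.4 Proof of Theorem 3

The next lemma shows that the hardest pair of bias bounds splits the sources into two groups, of which one is unbiased and the other unrestricted.

**Lemma B.2.** *If $\kappa>0$, then $2\rho\big(\frac{B+B'}2\big)\le\Lambda\,(\rho(B)+\rho(B'))$ for all $B,B'$. Equality holds for some pair $(B^U,B^{\mathcal I\setminus U})$.*

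*Proof.* Write $\bar B=(B+B')/2$, $u=\rho(B)$, $u'=\rho(B')$ and $h=\rho(\bar B)$. Put $a_s=(u-B_s)_+$ and $a'_s=(u'-B'_s)_+$.

By concavity, $h\ge(u+u')/2$. If $a_s$ and $a'_s$ are both positive, then $h-\bar B_s\ge(a_s+a'_s)/2$. In all cases, therefore, $(h-\bar B_s)_+\ge\min\{a_s,a'_s\}$. Equation (3.1) for $\bar B$ gives
$$\sum_{s\in\mathcal I}\min\{a_s,a'_s\}^2/v_s\le1-h^2 .$$
Let $U=\{s\in\mathcal I:a_s\ge a'_s\}$. On $U$ we use $a_s\le u$, and off $U$ we have $a_s=\min\{a_s,a'_s\}$. Equation (3.1) for $B$ then gives
$$1=u^2+\sum_{s\in\mathcal I}\frac{a_s^2}{v_s}\le u^2\Big(1+\sum_{s\in U}\frac1{v_s}\Big)+1-h^2=\frac{u^2}{\rho_U^2}+1-h^2 .$$
Thus $u\ge h\rho_U$. The same argument for $B'$ gives $u'\ge h\rho_{\mathcal I\setminus U}$. Adding the two yields $u+u'\ge2h/\Lambda$.

The midpoint of $B^U$ and $B^{\mathcal I\setminus U}$ is $B^\emptyset$, where $\rho=1$. A set $U$ that attains the maximum in $\Lambda$ therefore gives equality. ∎

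**Step 1: The profile $r^*$ satisfies (3.3).** All values of $r^*$ are at least $\rho_{\mathcal I}=\rho(0)$. If one of $r^*(B)$ and $r^*(B')$ equals $2-\rho_{\mathcal I}$, their sum is at least $2$, which suffices because $\rho\le1$. The case $B=B'=0$ is an equality. This covers $\kappa=0$.

If the two values are $\Lambda^*\rho(B)$ and $\Lambda^*\rho(B')$, apply Lemma B.2. In the remaining case $B=0$ and $r^*(B')=\Lambda^*\rho(B')$, and
$$2\rho(B'/2)\le2\rho(B')\le\rho_{\mathcal I}+(2-\rho_{\mathcal I})\rho(B')\le r^*(0)+r^*(B').$$

**Step 2: Upper bounds.** For $F\subseteq\mathcal I$, let $T^F$ be the clipped estimator built from $F$, and mark quantities computed from $F$ by a superscript. Theorem 2 and Step 1 apply to each of these finitely many estimators, and $\theta^*_t=T^{F_t}_t$.

Under fixed biases, $|X^s_t-m_t|$ is $O(\epsilon_t)$ for $s\in\mathcal U$ and has a positive limit otherwise. So $F_t=\mathcal U$ eventually. The sources in $\mathcal U$ obey the bound $0$, which gives $\mathcal R(\theta^*)\le\rho_{\mathcal U}$.

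Under arbitrary biases, $\mathcal R(T^F)\le2-\rho_F\le2-\rho_{\mathcal I}$ for every $F$. Hence $\mathcal R(\theta^*)\le2-\rho_{\mathcal I}$.

Finally, let $\kappa>0$ and let the biases obey $B$. Eventually $F_t$ contains every $s$ with $B_s<\infty$. For any such $F$ we have $\rho^F(B)=\rho(B)$. Also $\Lambda^F\le\Lambda$, because $\rho_{F\setminus U}\ge\rho_{\mathcal I\setminus U}$, and so $(\Lambda^*)^F\le\Lambda^*$. Therefore $\mathcal R(\theta^*)\le\Lambda^*\rho(B)$.

**Step 3: Lower bounds.** In Lemma A.2, $B=0$ forces $\beta=0$, which is a fixed bias vector.

For part 1, let $\theta$ range over $[0,1]$, and give each source outside $\mathcal U$ the fixed bias $2-\theta$. Its report then has a law free of $\theta$, and can be included among the nuisance variables in the proof of Lemma A.2. That lemma, applied to the sources in $\mathcal U$ with $B=B'=0$, excludes every constant below $\rho_{\mathcal U}$.

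For part 2, suppose an estimator has the oracle property and satisfies $\mathcal R\le R'$ for all biases. Lemma A.2 with $B=0$ and $B'=B^\emptyset$ gives $\rho_{\mathcal I}+R'\ge2$.

For part 3, Theorem 2 and Lemma B.2 show that $M\rho$ is attainable exactly when $M\ge\Lambda$. If the estimator also has the oracle property, part 2 and $\rho(B^\emptyset)=1$ give $M\ge2-\rho_{\mathcal I}$. Step 2 gives the converse. ∎

### B.5 Proof of Proposition 5.1

Drop the index $t$, and take $N\ge3$ and $\hat\sigma>0$. For real $y$, define
$$f(y)=\hat\epsilon\,\underline f\big((y,X^1,\dots,X^L)/\hat\epsilon\big),\qquad g(y)=(1-2/N)f(y)+y/N .$$
By Theorem 2, $f(m)$ attains $r$. In particular $f(m)\to\theta$, so $g(m)-f(m)=O(1/N)$.

By Lemma B.1, the difference quotients of $g$ lie in $[1/N,1-1/N]$. So $g$ is a bijection of $\mathbb R$, and the difference quotients of $g^{-1}$ lie in $[N/(N-1),N]$. The function
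$$J(\vartheta)=\int_0^\vartheta\big(g^{-1}(u)-u\big)\,du$$
is therefore strongly convex. Take the prior with density proportional to $e^{-NJ}$.

The posterior density is proportional to $e^{-V}$, where $V'(\vartheta)=N(g^{-1}(\vartheta)-m)$. It satisfies
$$V'(\vartheta)(\vartheta-g(m))\ge N(\vartheta-g(m))^2 .$$
Integration by parts shows that the posterior expectation of the left side is one. The posterior mean is thus within $N^{-1/2}=o(\epsilon)$ of $g(m)$, and so it attains $r$.

For the finite list, take $K$ Gaussian sources of precision $K$, centered at the quantiles of this prior at levels $(k-\frac12)/K$. Formula (2.1) is the posterior mean under their equal mixture, and the mixture converges weakly to the prior as $K\to\infty$.

For $|y|\le N$, the functions $\vartheta\mapsto e^{-N(y-\vartheta)^2/2}$ and $\vartheta\mapsto\vartheta e^{-N(y-\vartheta)^2/2}$ are uniformly bounded and equicontinuous. The prior integrals of the former are bounded away from zero. The posterior means at sample mean $y$ therefore converge uniformly over $|y|\le N$. Choose the least $K$ for which the discrepancy is at most $1/N$ on this range. Since $|m_t|\le N_t$ eventually, the resulting estimator attains $r$. ∎

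### B.6 Proof of Proposition 5.2

The noise in $X$ can be written as $(\sigma/\sqrt n)(z_0,\sqrt{v_1}z_1,\dots,\sqrt{v_L}z_L)$, with $z$ standard normal in $\mathbb R^{L+1}$. Under the condition of part 1, it lies in $\varepsilon\mathcal E$ with probability at least $1-\eta$. Lemma B.1 then gives the claim.

For part 2, take $B,B'$ that violate (3.3). Use the two parameter points from Step 1 of the proof of Lemma A.2, with $\epsilon=\varepsilon$, $R=r(B)$ and $R'=r(B')$. Their accuracy intervals are disjoint, so an accurate estimator would give a test whose two error probabilities sum to at most $2\eta$.

The two Gaussian laws are at Mahalanobis distance $2q$, where $q\le\gamma\varepsilon\sqrt n/\sigma$. This is strictly below the $(1-\eta)$-quantile of $\mathcal N(0,1)$. By the Neyman–Pearson lemma, the error probabilities of every test sum to at least $2\,\mathbb P(\mathcal N(0,1)>q)>2\eta$. This is a contradiction. ∎
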